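# A Sharp Deletion Threshold for Estimating the Structural Dimension from the Instability of Equivariant Subspace Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dimension of the Central Subspace (CS) is often chosen as the last one at which a subspace estimate is stable under resampling. Iaci and Sriram proposed measuring stability by the leave-one-out Sample Influence Function (SIF), and asked whether its advantage over the bootstrap extends to other dimension reduction methods. We determine how many observations such a diagnostic must delete to be valid for a general method. Suppose that the predictor is spherical and of fixed dimension, and that $m\le n/2$ of the $n$ observations are deleted at random. The mean change in the estimate jumps after the true dimension, for every rotation equivariant method with a polynomial convergence rate, if and only if $m(\ln n)^2/n\to\infty$. Sufficiency follows from a finite sample inequality for arbitrary statistics with a diffuse distribution. Necessity follows from a construction that attains the exponent of this inequality up to a constant factor. For data with a density and finite moments of all orders, a vanishing perturbation of the Rényi criterion makes all SIF values negligible in any prescribed dimension, with probability tending to one.

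*Key Words and Phrases:* Bootstrap dimension estimation; Delete-$m$ jackknife; Rényi divergence; Sample Influence Function; Small-set expansion; Sufficient dimension reduction.

## 1 Introduction

In the regression of a response $Y$ on a $p\times1$ predictor $\mathbf X$, the Central Subspace (CS) is the smallest subspace onto which $\mathbf X$ can be projected without changing the conditional distribution of $Y$. Its dimension $d$ is the structural dimension. Methods that maximize an index return a subspace for each working dimension $k$, but no eigenvalues from which $d$ can be read. A common remedy, due to Ye and Weiss [20], is to refit on bootstrap samples. When $k>d$ the surplus directions are determined by noise, so they should move under resampling.

Iaci and Sriram [9] estimate the CS by maximizing a Rényi divergence. Since a bootstrap sample can repeat outliers, they suggest choosing $d$ from the Sample Influence Function (SIF) values of Prendergast [16], which delete one observation at a time. In their Section 4.1 they note that this diagnostic can be computed for any estimator, and ask whether it continues to outperform the bootstrap for other methods.

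Most of the available theory concerns structured estimators. Luo and Li [13] justify bootstrap variability for eigenvectors of regular matrix estimates, and Nordhausen et al. [14] test the dimension for methods built from scatter matrices. Shao and Wu [18] relate the number of deletions needed for jackknife variance estimation to the accuracy of a linear approximation. For general estimators, Shah and Samworth [17] and Taeb et al. [19] control false discoveries using half samples, and Efron and Stein [8] bound the *expectation* of the jackknife variance from below. The latter bound does not show that instability will be seen in the sample at hand. To our knowledge, the number of deletions needed for such a guarantee has not been determined.

Our goal is to find this number. For spherical predictors and rotation equivariant methods with a polynomial rate, the threshold is $n/(\ln n)^2$. Consequently, a vanishing fraction of the sample suffices for all such methods, while deleting one observation, or even $n^{0.99}$, does not.

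Section 2 gives the framework and a lower bound on instability. Section 3 constructs methods that match this bound, and treats the Rényi index. The threshold is stated in Section 4. All proofs are in Appendix A.

### 1.1 Motivation

A heuristic calculation explains the threshold. At $k=d$, a good estimate changes by a negative power of $n$ under deletion. A surplus direction can be equally stable if it is the location of the highest of polynomially many narrow peaks of a noise field. For a standardized Gaussian field, the two highest peaks differ by about $(\ln n)^{-1/2}$. Deleting $m$ observations changes the field by about $\{(m/n)\ln n\}^{1/2}$, except on a polynomially small fraction of the deletions. The same peak therefore keeps winning until $m$ is of order $n/(\ln n)^2$. The main task is to show that no other mechanism does better.

## 2 Methodology

### 2.1 Introduction

Let $D=(Z_1,\dots,Z_n)$ consist of independent copies $Z_i=(Y_i,\mathbf X_i)$ of $(Y,\mathbf X)$. We assume that the CS exists, denote it by $\mathcal S$, and write $P_{\mathcal S}$ for its projection. The set of rank $k$ orthogonal projections is $\mathcal G_k$, and $\|\cdot\|$ is the Euclidean or operator norm. We use the following symmetry condition.

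**(S)** $(Y,O\mathbf X)$ has the law of $(Y,\mathbf X)$ for every orthogonal $O$ that fixes $\mathcal S$ pointwise.

This holds for every regression with a spherical predictor, whatever the link or the error distribution.

A *method* consists of Borel maps $\widehat P_k$, $1\le k<p$, from datasets to $\mathcal G_k$. Its tuning may depend on the nominal sample size $n$. It is *equivariant* if, for each orthogonal $O$, replacing every $\mathbf X_i$ by $O\mathbf X_i$ almost surely changes $\widehat P_k$ to $O\widehat P_kO^\top$.

A resampling scheme is a finitely valued random element $R$, independent of $D$. It *omits $m$ observations* if $R$ determines a uniformly distributed $m$-subset $J\subset\{1,\dots,n\}$ and each refit is a Borel function of $R$ and $(Z_i)_{i\notin J}$. The *delete-$m$ scheme* has $R=J$ and applies the method to the retained observations. Throughout, $1\le m\le n/2$. Writing $\widehat P_{k,R}$ for the refit, define the instability

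$$V_k=\mathrm E\big(\|\widehat P_k-\widehat P_{k,R}\|\ \big|\ D\big).\tag{1}$$

The distance in (1) is the one in equation (12) of [9]. The SIF value in their equation (9) satisfies

$$\frac{n-1}{k}\|\widehat P_k-\widehat P_{k,\{i\}}\|\le|\mathrm{SIF}_i|\le(n-1)\|\widehat P_k-\widehat P_{k,\{i\}}\|.\tag{2}$$

Thus, for $m=1$, their mean absolute SIF value equals $(n-1)V_k$ up to a factor of $k$.

### 2.2 Instability of a diffuse statistic

The first result requires neither smoothness nor symmetry of the statistic.

**Theorem 1 (Instability).** *Let $Z_1,\dots,Z_n$ be independent random vectors and let $\widehat\theta\in[0,1]$ be a statistic. Suppose that an event $B$ determined by $D$ and a constant $K\ge1$ satisfy*

$$\Pr(B,\ \widehat\theta\in I)\le K|I|^{1/2}\quad\text{for every interval } I.\tag{3}$$

*For any scheme that omits $m$ observations and any real valued refit $\widehat\theta_R$, let $V=\mathrm E(|\widehat\theta-\widehat\theta_R|\mid D)$. Then, for absolute constants $C,c>0$,*

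$$\Pr(B,\ V\le\eta)\le CK\,\eta^{\,c\sqrt{m/n}},\qquad e^{-m}\le\eta\le1.$$

Appendices A.1 and A.2 contain the proof. It groups the stable samples by their value of $\widehat\theta$ and then redraws about a fraction $\sqrt{m/n}$ of the observations. Analytic continuation shows that a stable sample rarely moves to another group, and an entropy inequality shows that it rarely stays in its own. Both can hold only if stable samples are rare.

### 2.3 Instability beyond the structural dimension

Let $B_k=\{\|(I-\widehat P_k)P_{\mathcal S}\|\le1/2\}$, the event that the estimate roughly contains the CS.

**Corollary 1.** *Assume (S), and let $d<k<p$. For every equivariant method and every scheme that omits $m$ observations,*

$$\Pr(B_k,\ V_k\le\eta)\le C\sqrt p\ \eta^{\,c\sqrt{m/n}},\qquad e^{-m}\le\eta\le1,\tag{4}$$

*where $C,c>0$ are absolute. For the ordinary bootstrap with $n\ge8$, (4) holds with $m=\lfloor n/8\rfloor$.*

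This is proved in Appendix A.3. In particular, whenever $\Pr(B_k)\to1$, the bootstrap instability of a surplus dimension is bounded away from zero in probability.

## 3 Stable estimates of surplus directions

### 3.1 Perturbation of an index

Let $\widehat{\mathcal I}(P;D)$ be a Borel index that is continuous in $P\in\mathcal G_k$, symmetric in the observations, and unchanged when $P$ and the predictors are rotated together. Let $D_{-J}$ denote the retained data, and put

$$\Delta_J=\sup_{P}|\widehat{\mathcal I}(P;D)-\widehat{\mathcal I}(P;D_{-J})|.$$

With $[\,\cdot\,]_b$ denoting truncation to $[-b,b]$, consider the perturbed index

$$\widetilde{\mathcal I}(P;D)=\widehat{\mathcal I}(P;D)+\Big[\sum_{(y,\mathbf x)\in D}\psi\big(y,\|P\mathbf x\|^2/\|\mathbf x\|^2\big)\Big]_b.\tag{5}$$

Here $\psi$ is a nonrandom Borel function, continuous in its second argument, and the same $\psi$ is used in every refit.

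When $(Y,\mathbf X)$ has a density, maximizing (5) defines an equivariant method that is symmetric in the observations. To break ties, order the observations by response and let $G$ be the Gram–Schmidt matrix of the first $p$ predictor vectors. Then take the maximizer for which $G^\top PG$ is lexicographically smallest.

**Theorem 2 (Perturbation).** *Suppose that $(Y,\mathbf X)$ has a density, and fix $1\le k<p$. There are a constant $C$ and a sequence $e_n\to0$, depending only on this density, with the following property. Given $0<\eta\le1/2$, $b>0$ and $\sqrt{m/n}\le\lambda\le1$, put*

$$\pi_n=\Pr\big\{\Pr(\Delta_J>\lambda b/50\mid D)>\eta/4\big\}.$$

*Then there is a function $\psi$ for which the maximizer of (5) satisfies, under the delete-$m$ scheme,*

$$\Pr(V_k\le\eta)\ge(1-e_n-\pi_n-\eta)\,\eta^{C\lambda}.$$

The proof, in Appendix A.4, takes $\psi$ to be a realization of a rapidly oscillating Gaussian process. Related ideas appear in computer science. They include the gap between the best and second best solutions of a randomly perturbed problem [1], rounding by Gaussian maxima [5], and noise resistant rounding, with or without permutation symmetry [4, 12].

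The next result shows that the exponent in (4) has the correct order.

**Corollary 2.** *Let $p\ge3$ and*

$$Y=X_1+\varepsilon,\qquad(\mathbf X^\top,\varepsilon)^\top\sim N(\mathbf 0,I_{p+1}),\tag{6}$$

*so that $d=1$. Let $m=m_n$, and let $\eta=\eta_n\to0$ with $\ln(1/\eta)=o(n)$. There is an equivariant method such that, under the delete-$m$ scheme,*

$$\Pr(B_k,\ V_k\le\eta)\ge\{1-o(1)\}\,\eta^{\,C_p\sqrt{m/n}},\qquad 2\le k<p.$$

*For every $k$, the method and its refit satisfy $\mathrm E\|(I-\widehat P_k)P_{\mathcal S}\|=O[\{\ln(1/\eta)/n\}^{1/2}]$.*

See Appendix A.5. For $n^{1/3}\ll m\ll n$, Corollaries 1 and 2 identify the least instability that a consistent equivariant method can show with a fixed probability in a surplus dimension of (6). It is $\exp\{-\Theta(\sqrt{n/m})\}$.

### 3.2 The Rényi index

Let $\widehat{\mathcal R}_\alpha$ be the sample index in equation (4) of [9], with the Gaussian kernels and bandwidths specified there. Under their constraint $\mathbf A^\top\widehat\Sigma_{\mathbf X}\mathbf A=I$, it depends on $\mathbf A$ only through the projection $P$ onto its column space. Maximizing it is equivalent to maximizing $-\widehat S_\alpha$, where

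$$\widehat S_\alpha(P;D)=e^{(\alpha-1)\widehat{\mathcal R}_\alpha(\mathbf A)}=\frac1n\sum_{i=1}^n\left\{\frac{\widehat f(y_i)\widehat f(\mathbf A^\top\mathbf x_i)}{\widehat f(y_i,\mathbf A^\top\mathbf x_i)}\right\}^{1-\alpha}.$$

The covariance matrix and the bandwidths are recomputed in each refit.

**Corollary 3.** *Suppose that $(Y,\mathbf X)$ has a density and finite moments of all orders. Fix $1\le k<p$, $0<a<\alpha<1$ and $\nu>0$. There are perturbations (5) of $-\widehat S_\alpha$, with $b=n^{-a}$, whose maximizers satisfy*

$$\Pr\Big(\max_{i\le n}|\mathrm{SIF}_i|\le n^{-\nu}\Big)\to1.$$

The proof is in Appendix A.6. Since every SIF value is small, the conclusion covers the boxplots and curves of [9] as well as the means. For $\alpha>1/2$, the perturbation can be $o(n^{-1/2})$. The corollary does not assert that the SIF rule fails for the unperturbed estimator. It shows that a justification of the rule must use properties of the criterion that do not survive such a perturbation.

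## 4 Dimension estimation

Fix $p$, suppose that $1\le d\le p-2$, and let $m=m_n$. Call a method *accurate* at a given distribution if, for some $\beta>0$ and all $d\le k<p$,

$$\mathrm E\|(I-\widehat P_k)P_{\mathcal S}\|+\mathrm E\|(I-\widehat P_{k,J})P_{\mathcal S}\|=O(n^{-\beta}).$$

The jump sought in a stability plot can be expressed as

$$V_d\Big/\min_{d<k<p}V_k\to0\quad\text{in probability}.\tag{7}$$

**Theorem 3 (Threshold).** *Consider the delete-$m$ scheme.*

*(i) Suppose that $m(\ln n)^2/n\to\infty$. Under (S), every accurate equivariant method satisfies (7). Moreover, $\Pr(\widehat d=d)\to1$, where*

$$\widehat d=\max\{k<p:V_k\le\eta_n\},\qquad\eta_n=\exp\{-(n/m)^{1/4}(\ln n)^{1/2}\},$$

*and $\max\emptyset=0$. Both conclusions persist if (1) is replaced by an average over $n$ independently drawn subsets.*

*(ii) In model (6), for every sequence $m$ and every $\nu>0$, there is an accurate equivariant method with*

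$$\Pr(V_k<n^{-\nu}V_1)\ge\exp\big(-C_{p,\nu}\sqrt{m/n}\,\ln n\big)-o(1),\qquad 2\le k<p.$$

*Consequently, (7) holds for all accurate equivariant methods at all distributions satisfying (S) if and only if $m(\ln n)^2/n\to\infty$.*

The proof is in Appendix A.7. The rule in part (i) can be computed with the same number of refits as the SIF, and it never repeats an observation. When $m=o\{n/(\ln n)^2\}$, part (ii) reverses the expected plot: with probability tending to one, every surplus dimension appears much more stable than the true one.

The threshold concerns the mean instability (1) and a guarantee over a class of methods. A particular smooth estimator may need fewer deletions. The perturbations are chosen for the given sample size and distribution, and the constants have not been optimized.

## A Appendix

### A.1 Two lemmas

Let $\mu$ be the product law of $D$, and let $\mathrm E_i$ integrate out the $i$th observation. Define

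$$T_t=\prod_{i=1}^n\{e^{-t}\,\mathrm{Id}+(1-e^{-t})\mathrm E_i\}.$$

This operator redraws each observation independently with probability $1-e^{-t}$. It is a self-adjoint Markov semigroup with generator $\sum_i(\mathrm E_i-\mathrm{Id})$, and it commutes with each $\mathrm E_i$.

By the Hoeffding decomposition, $T_t=\sum_{\ell=0}^ne^{-\ell t}\Pi_\ell$, where the $\Pi_\ell$ are mutually orthogonal projections and $\Pi_0f=\mathrm Ef$. Hence $T_t$ is a contraction on $L^2(\mu)$ for complex $t$ with $\operatorname{Re}t\ge0$. Also, $\langle f,T_tf\rangle\ge(\mathrm Ef)^2$ for real $f$ and $t\ge0$.

Let $\operatorname{dist}$ be the Hamming distance, the number of observations in which two samples differ. For compact $A$, the set $A^L=\{z:\operatorname{dist}(z,A)\le L\}$ is closed.

Small sets need not expand under $T_t$ in a general product space, as a set determined by one observation shows. Expansion under additional conditions is proved in [10, 11, 15]. We need the following version for small $t$.

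**Lemma 1.** *Let $A$ be compact, let $L\ge0$ be an integer, and suppose that $\mu(A^L)\le\epsilon\le1/e$. For $0<t\le1$,*

$$\|T_t1_A\|_2^2\le2\epsilon^{1+t/10}+64\cdot4^{-L}\epsilon\ln(1/\epsilon).$$

**Proof.** Assume $\mu(A)>0$. Put $G_0(z)=2^{-\operatorname{dist}(z,A)}1_{A^L}(z)$ and $H_0=2^{-L}1_{A^L}$. If $\operatorname{dist}(z,A)<L$, changing one observation reduces $G_0(z)$ by at most a factor of two. Otherwise $G_0(z)=H_0(z)$. Hence, for $s>0$, the functions $G=T_sG_0$ and $H=T_sH_0$ satisfy

$$0<H\le\min(G,2^{-L}),\qquad G\le2\mathrm E_iG+H.\tag{8}$$

Both are bounded away from zero for fixed $s>0$.

Write $\operatorname{Ent}(f)=\mathrm E(f\ln f)-\mathrm Ef\ln\mathrm Ef$, $g_i=\mathrm E_iG$ and $h_i=\mathrm E_iH$. Entropy is at most the sum of the expected entropies in the separate coordinates, and $\operatorname{Ent}(f)=\inf_{u>0}\mathrm E\{f\ln(f/u)-f+u\}$; see [3, Chapter 4]. Therefore

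$$\operatorname{Ent}(G^2)\le\sum_i\mathrm E\{2G^2\ln(G/g_i)-G^2+g_i^2\}.$$

Where $G\le4g_i$, the integrand is at most $9(G-g_i)^2$, because $2x^2\ln x-x^2+1\le(2x+1)(x-1)^2$. Where $G>4g_i$, (8) gives $G\le2H$ and $H>2g_i\ge2h_i$. There the integrand is at most

$$8H^2\ln(2H/h_i)\le32\cdot2^{-L}(H-h_i)\ln(H/h_i).$$

The right side is nonnegative everywhere. Moreover,

$$\frac{d}{ds}\|G\|_2^2=-2\sum_i\mathrm E(G-g_i)^2,\qquad\frac d{ds}\operatorname{Ent}(H)=-\sum_i\mathrm E\{(H-h_i)\ln(H/h_i)\}.$$

It follows that

$$\Phi(s)=\tfrac92\|G\|_2^2+32\cdot2^{-L}\operatorname{Ent}(H)$$

satisfies $\Phi'\le-\operatorname{Ent}(G^2)$. Also, $0\le\operatorname{Ent}(H)\le\operatorname{Ent}(H_0)\le2^{-L}\epsilon\ln(1/\epsilon)$.

Suppose that the lemma fails at $t$. Since $G_0\ge1_A$ and $\|G\|_2$ is nonincreasing in $s$, throughout $[0,t]$ we have

$$\|G\|_2^2\ge\max\{\epsilon^{3/2},\ 64\cdot4^{-L}\epsilon\ln(1/\epsilon)\}.$$

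Thus $\Phi\le5\|G\|_2^2$ on this interval. Jensen's inequality and $\mathrm EG\le\epsilon$ give

$$\operatorname{Ent}(G^2)\ge\|G\|_2^2\ln\frac{\|G\|_2^2}{(\mathrm EG)^2}\ge\frac{\Phi}{10}\ln\frac1\epsilon.$$

Consequently $\frac92\|T_t1_A\|_2^2\le\Phi(t)\le\Phi(0)\epsilon^{t/10}\le5\epsilon^{1+t/10}$, a contradiction. ∎

The second lemma is a case of the classical two-constants theorem. Coulhon and Sikora [6] use related arguments to bound semigroups.

**Lemma 2.** *Let $g$ be entire, with $|g|\le1$ on $\operatorname{Re}z\ge0$ and $|g|\le\zeta\le1$ on $[0,a]$. Then $|g(t)|\le\zeta^{2a/(\pi t)}$ for $t>a$.*

**Proof.** The function $F(w)=g(\sqrt{w^2+a^2})$ is analytic and bounded by one on $\operatorname{Re}w>0$. Its boundary values on $[-ia,ia]$ have modulus at most $\zeta$. At $w=\sqrt{t^2-a^2}$, this segment has Poisson measure $(2/\pi)\arcsin(a/t)\ge2a/(\pi t)$. The result follows because $\ln|F|$ is subharmonic and bounded above. ∎

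### A.2 Proof of Theorem 1

Put $\delta=m/n$, $\Lambda=\ln(1/\eta)\le m$, $w=\sqrt\delta\Lambda$ and $r=e^{-\Lambda/2}$. We prove the bound $CKe^{-w/320}$. By enlarging $C$, we may assume that $w$, and hence $\Lambda$, exceeds any fixed absolute constant.

Consider the sets $B\cap\{V\le\eta,\ jr\le\widehat\theta<(j+1)r\}$, for integers $0\le j\le1/r$. It suffices to treat even and odd $j$ separately, so fix one parity. By inner regularity, it then suffices to bound $\sum_j\mu(A_j)$ for arbitrary compact subsets $A_j$ of these sets.

Call $R$ *bad for $z$* if $|\widehat\theta_R(z)-\widehat\theta(z)|\ge r/2$. For $z\in A_j$, this has probability at most $2\eta/r=2r$. Values of $\widehat\theta$ on different sets $A_j$ differ by more than $r$, and the refit ignores the observations in $J$. We therefore have the following fact.

(∗) If $z\in A_j$ and $z'\in A_{j'}$ agree outside $J$, with $j\ne j'$, then $R$ is bad for $z$ or for $z'$.

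**Step 1: The sets are separated.** Let $L=\lfloor\Lambda/\{8\ln(2/\delta)\}\rfloor$, so that $2L\le m/2$. A given set of at most $2L$ indices lies in $J$ with probability at least

$$(\delta/2)^{2L}\ge e^{-\Lambda/4}>4r.$$

By (∗), different sets $A_j$ are more than $2L$ apart, so the $A_j^L$ are disjoint.

Discard the indices with $\mu(A_j^L)>r^{1/4}$. There are at most $r^{-1/4}$ of them. By (3), the discarded sets $A_j$ have total measure at most $Kr^{1/4}\le Ke^{-w/8}$. Let $A$ be the union of the remaining sets. All sums below run over the remaining indices.

**Step 2: Moves between sets are rare.** Define

$$g(t)=\sum_{j\ne j'}\langle1_{A_j},T_t1_{A_{j'}}\rangle=\langle1_A,T_t1_A\rangle-\sum_j\langle1_{A_j},T_t1_{A_j}\rangle.$$

This extends to an entire function with $|g|\le2$ on $\operatorname{Re}t\ge0$.

Let $0\le t\le\delta/4$. Obtain $D'$ from $D$ by redrawing the observations in a set $N$ that contains each index independently with probability $1-e^{-t}$. Since $\mathrm E|N|\le m/4$,

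$$\Pr(|N|>m)\le e^{-m}\mathrm Ee^{|N|}\le e^{-m+(e-1)m/4}\le e^{-m/2}\le r.$$

Couple $N$ with $R$ as follows. Draw $|N|$ independently of $R$. Choose $N$ uniformly among the subsets of that size of $J$ if $|N|\le m$, and of $\{1,\dots,n\}$ otherwise. As $J$ is uniform, $N$ has the required law.

Given $(R,N)$, both $D$ and $D'$ have law $\mu$, so each of them is independent of $R$. Now $g(t)$ is the probability that they lie in different sets $A_j$. Hence (∗) gives $g(t)\le r+2r+2r=5r$. Lemma 2, applied to $g/2$ with $a=\delta/4$, yields

$$g(\sqrt\delta)\le2(5r/2)^{\sqrt\delta/(2\pi)}\le5e^{-w/(4\pi)}.\tag{9}$$

**Step 3: Remaining in one set is rare.** Put $\epsilon_j=\max\{\mu(A_j^L),r\}$. Then $r\le\epsilon_j\le r^{1/4}$ and $\sum_j\epsilon_j\le3$. Lemma 1 with $t=\sqrt\delta/2$ gives

$$\sum_j\langle1_{A_j},T_{\sqrt\delta}1_{A_j}\rangle\le6e^{-w/160}+96\Lambda4^{-L}.\tag{10}$$

To bound the last term, let $v=\Lambda/\{6\ln(2/\delta)\}$, so that $4^{-L}\le4e^{-v}$. Since $w\ge1$, we have $1/\delta\le\Lambda^2$, and thus $\Lambda e^{-v/2}\le C$. Since $\sqrt\delta\ln(2/\delta)\le2$, we have $v\ge w/12$. Hence $\Lambda4^{-L}\le Ce^{-w/24}$.

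Adding (9) and (10) gives

$$\mu(A)^2\le\langle1_A,T_{\sqrt\delta}1_A\rangle\le Ce^{-w/160}.$$

Restoring the discarded sets completes the proof. ∎

### A.3 Proof of Corollary 1

Fix a unit vector $\mathbf v\in\mathcal S^\perp$. Put $\widehat\theta=\mathbf v^\top\widehat P_k\mathbf v$ and $\widehat\theta_R=\mathbf v^\top\widehat P_{k,R}\mathbf v$. Then $V\le V_k$, so it suffices to verify (3) with $B=B_k$ and $K=C\sqrt p$.

The event $B_k$ is invariant under orthogonal maps that fix $\mathcal S$ pointwise. By (S) and equivariance, we may therefore replace $\mathbf v$ in (3) by an independent uniform unit vector $\mathbf u$ in $\mathcal S^\perp$. This space has dimension $q=p-d\ge2$.

Consider the quadratic form of $\widehat P_k$ on $\mathcal S^\perp$. Its largest eigenvalue is one, since $k+q>p$. Choose a unit vector $\mathbf e$ with $\widehat P_k\mathbf e=\mathbf 0$. On $B_k$ we have $\|P_{\mathcal S}\mathbf e\|\le1/2$. Thus $\mathbf e'=\mathbf e-P_{\mathcal S}\mathbf e$ satisfies $\|\mathbf e'\|^2\ge3/4$ and $\|\widehat P_k\mathbf e'\|^2\le1/4$. The smallest eigenvalue is therefore at most $1/3$.

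Write the coordinates of $\mathbf u$ along two extreme eigenvectors as $(\varrho\cos\phi,\varrho\sin\phi)$. Given $D$, $\varrho$ and the other coordinates, $\phi$ is uniform and

$$\mathbf u^\top\widehat P_k\mathbf u=a_0+a_1\cos2\phi,\qquad a_1\ge\varrho^2/3.$$

By the arcsine law, this lies in $I$ with conditional probability at most $C|I|^{1/2}/\varrho$. Finally, $\mathrm E\varrho^{-1}=\mathrm E\chi_2^{-1}/\mathrm E\chi_q^{-1}\le(\pi q/2)^{1/2}$. This proves (4).

For the bootstrap, the expected number of undrawn indices is $n(1-1/n)^n\ge n/4$. Hence at least $m=\lfloor n/8\rfloor$ indices are undrawn with probability at least $1/8$. Condition on this event, and let $J$ be a uniform $m$-subset of the undrawn indices. By exchangeability, the resulting scheme omits $m$ observations. Its instability is at most eight times that of the bootstrap, so (4) applies with $8\eta$ in place of $\eta$. Enlarging $C$ finishes the proof. ∎

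### A.4 Proof of Theorem 2

**Step 1: Construction.** Put $\mathbf U_i=\mathbf X_i/\|\mathbf X_i\|$. For a symmetric matrix $H$ with $\|H\|=1$, we have $\mathbf U_1^\top H\mathbf U_1\ne0$ almost surely. By Dini's theorem, there is an $s\in(0,1]$ such that $\mathrm E\exp\{-(\mathbf U_1^\top H\mathbf U_1)^2/(2s^2)\}\le1/8$ for all such $H$. The uniform law of large numbers shows that, with probability tending to one,

$$\sup_H\frac1n\sum_i\exp\{-(\mathbf U_i^\top H\mathbf U_i)^2/(2s^2)\}\le\frac14.\tag{11}$$

Choose $N_0$ so large that the labels $\lfloor N_0Y_i\rfloor$ are distinct with probability at least $1-1/n$. Call $D$ *good* if the labels are distinct, (11) holds, and $\Pr(\Delta_J>\lambda b/50\mid D)\le\eta/4$. This has probability at least $1-e_n-\pi_n$, where $e_n\to0$ depends only on the density.

Let $\omega=4/(s\eta)$. Let $\Xi_j$, $j\in\mathbb Z$, be independent, continuous, centered Gaussian processes on $[0,1]$ with covariance $\exp\{-\omega^2(u-u')^2/2\}$, independent of $D$. With $M$ specified in Step 2, set

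$$\kappa=\frac b{50M},\qquad\gamma=20\lambda M,\qquad\psi(y,u)=\frac{\kappa}{\sqrt n}\,\Xi_{\lfloor N_0y\rfloor}(u).$$

Fix a good $D$ and define

$$W_J(P)=n^{-1/2}\sum_{i\in J}\Xi_{\lfloor N_0Y_i\rfloor}(\mathbf U_i^\top P\mathbf U_i),\qquad W=W_{\{1,\dots,n\}}.$$

The covariance $\rho$ of $W$ satisfies $0\le\rho(P,Q)\le1=\rho(Q,Q)$. By (11),

$$\rho(P,Q)\le1/4\quad\text{whenever }\|P-Q\|\ge\eta/4.\tag{12}$$

**Step 2: Size of the fields.** Each process $(n/|J|)^{1/2}W_J$ has unit variance and canonical distance at most $\omega\|P-Q\|$. Dudley's entropy bound makes the expected supremum of its absolute value at most $Cp\sqrt{\ln\omega}$. By Gaussian concentration, the supremum exceeds its mean by $x$ with probability at most $e^{-x^2/2}$; see [3, Chapters 5 and 13].

We can therefore take $M^2=C_1\ln(1/\eta)$, with $C_1=C_1(p,s)$, so that each such supremum exceeds $M$ with probability at most $\eta^2/8$. Let $\mathcal N$ be the event that $\sup|W|\le M$ and that $\sup|W_J|\le\lambda M$ for all but a fraction $\eta/4$ of the $m$-subsets $J$. Markov's inequality gives $\Pr(\mathcal N\mid D)\ge1-\eta$.

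**Step 3: A gap at the maximum.** Put $f=\widehat{\mathcal I}(\cdot\,;D)/\kappa$, and let $\Gamma\subset\mathcal G_k$ be finite and ordered. For $Q\in\Gamma$, let $E_Q$ be the part of $\mathcal N$ on which $Q$ is the first maximizer of $f+W$ over $\Gamma$.

Let $E_Q'$ be the translate of $E_Q$ obtained by adding $\gamma\operatorname{cov}\{\Xi_j(\cdot),W(Q)\}$ to each $\Xi_j$. Since $W(Q)$ is standard normal, the Cameron–Martin formula [2, Section 2.4] gives

$$\Pr(E_Q'\mid D)=\mathrm E\big(1_{E_Q}e^{-\gamma W(Q)-\gamma^2/2}\mid D\big)\ge e^{-220\lambda M^2}\Pr(E_Q\mid D).$$

The translation adds $\gamma\rho(\cdot,Q)$ to $W$, so $Q$ remains the first maximizer. The events $E_Q'$ are therefore disjoint. The translation also adds to each $W_J$, $|J|=m$, a function with values in $[0,\gamma m/n]$.

Thus, with conditional probability at least $(1-\eta)\eta^{220C_1\lambda}$, the following hold.

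(a) $\sup|W|\le M+\gamma$.

(b) $-\lambda M\le W_J\le\lambda M+\gamma/2$ for all but a fraction $\eta/4$ of the $m$-subsets $J$.

(c) For some $Q\in\mathcal G_k$ and all $P\in\Gamma$,
$$(f+W)(P)\le(f+W)(Q)-\gamma\{1-\rho(P,Q)\}.$$

Let $\Gamma$ increase to a dense subset of $\mathcal G_k$. The events described by (a)–(c) decrease, so their intersection obeys the same probability bound. On this intersection, compactness and continuity give one $Q$ for which (c) holds for all $P\in\mathcal G_k$.

**Step 4: Stability.** Work on this intersection. All but a fraction $\eta/2$ of the sets $J$ satisfy both the bounds in (b) and $\Delta_J/\kappa\le\lambda M$. For such a $J$, the fields $W$ and $W-W_J$ are bounded by $32M$. The truncation in (5) is therefore inactive in both the fit and the refit.

If $\|P-Q\|\ge\eta/4$, then (12) and (c) give

$$\widetilde{\mathcal I}(P;D)-\widetilde{\mathcal I}(Q;D)\le-\tfrac34\kappa\gamma<0,$$

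$$\widetilde{\mathcal I}(P;D_{-J})-\widetilde{\mathcal I}(Q;D_{-J})\le\kappa\big(-\tfrac34\gamma+4\lambda M+\tfrac12\gamma\big)=-\kappa\gamma/20<0.$$

Both maximizers thus lie within $\eta/4$ of $Q$. Distances in $\mathcal G_k$ are at most one, so $V_k\le\eta/2+\eta/2=\eta$.

The joint probability of this conclusion, over $D$ and the processes, is at least $(1-e_n-\pi_n-\eta)\eta^{220C_1\lambda}$. By Fubini's theorem, some realization of the processes attains this bound. It defines the required $\psi$. ∎

### A.5 Proof of Corollary 2

Let $\widehat{\mathbf v}$ be the average of $\operatorname{sign}(Y_i)\mathbf X_i$, and let $\widehat{\mathbf v}_J$ be the average over $i\notin J$. Both have mean $v_0\mathbf e_1$, with $v_0>0$. Use the index $\widehat{\mathcal I}(P;D)=-\|(I-P)\widehat{\mathbf v}\|$. For $k=1$, take its unperturbed maximizer, the projection onto $\widehat{\mathbf v}$. For $k\ge2$, apply Theorem 2 with $\lambda=\sqrt{m/n}$ and $b=C_2\{\ln(1/\eta)/n\}^{1/2}$.

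For fixed $J$, the difference $\widehat{\mathbf v}-\widehat{\mathbf v}_J$ is a weighted sum of independent sub-Gaussian vectors. The weights sum to zero, and their squares sum to $m/\{n(n-m)\}\le2\lambda^2/n$. Since $\Delta_J\le\|\widehat{\mathbf v}-\widehat{\mathbf v}_J\|$, a sufficiently large $C_2=C_2(p)$ gives

$$\Pr(\Delta_J>\lambda b/50)\le2pe^{-c_pnb^2}\le\eta^2.$$

Hence $\pi_n\le4\eta$, and $\Pr(V_k\le\eta)\ge\{1-o(1)\}\eta^{C_p\lambda}$.

The unperturbed index has maximum zero, so $\|(I-\widehat P_k)\widehat{\mathbf v}\|\le2b$. Therefore

$$v_0\|(I-\widehat P_k)P_{\mathcal S}\|\le2b+\|\widehat{\mathbf v}-v_0\mathbf e_1\|,$$

and the same argument applies to the refit. This proves the stated rate. As $b\to0$, it also gives $\Pr(B_k^c)\le2pe^{-c_pn}$ for large $n$. This is $o(\eta^{C_p\lambda})$ because $\ln(1/\eta)=o(n)$. ∎

### A.6 Proof of Corollary 3

We first show that, for every $\epsilon>0$,

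$$\max_l\sup_P|\widehat S_\alpha(P;D)-\widehat S_\alpha(P;D_{-\{l\}})|=O_P(n^{\epsilon-\alpha}).\tag{13}$$

We may assume $\epsilon<1$. Let $\mathbf A$ be any basis of the range of $P$. The bandwidths of [9] are $h^*=(4/3)^{1/5}s_yn^{-1/5}$ and, for standardized variates, $h=\{4/(k+2)\}^{1/(k+4)}n^{-1/(k+4)}$. Put

$$q^Y_{ij}=\frac{(y_i-y_j)^2}{2h^{*2}},\qquad q^X_{ij}=\frac{(\mathbf x_i-\mathbf x_j)^\top\mathbf A(\mathbf A^\top\widehat\Sigma_{\mathbf X}\mathbf A)^{-1}\mathbf A^\top(\mathbf x_i-\mathbf x_j)}{2h^2}.$$

Let $\sigma_i^Y$, $\sigma_i^X$ and $\sigma_i^{XY}$ be the sums over $j$ of $e^{-q^Y_{ij}}$, $e^{-q^X_{ij}}$ and $e^{-q^Y_{ij}-q^X_{ij}}$. Each lies in $[1,n]$, so

$$\widehat S_\alpha=\frac1n\sum_it_i,\qquad t_i=\Big(\frac{\sigma_i^Y\sigma_i^X}{n\sigma_i^{XY}}\Big)^{1-\alpha}\le n^{1-\alpha}.$$

Deleting observation $l$ has three effects.

*Normalization.* Dropping $t_l$, and replacing $n$ by $n-1$ in the last display, changes $\widehat S_\alpha$ by $O(n^{-\alpha})$.

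*Kernel sums.* Hold the quadratic forms fixed. For $i\ne l$, each of the three sums loses a fraction of the form

$$\tau_i=e^{-\|\mathbf w_i-\mathbf w_l\|^2}\Big/\sum_je^{-\|\mathbf w_i-\mathbf w_j\|^2}\le\frac12,$$

for suitable points $\mathbf w_j$ in at most $k+1$ dimensions. Following the covering argument of [7], tile the space by cubes of diameter one. The points in a cube at distance $x$ from $\mathbf w_l$ contribute at most $e^{1-x^2}$ to $\sum_i\tau_i$. Hence $\sum_i\tau_i\le C_k$. The relative change in $t_i$ is at most a constant times the sum of its three fractions. The resulting change in $\widehat S_\alpha$ is $O(n^{-\alpha})$.

*Rescaling.* The moment assumption gives $\max_i\|Z_i\|^2=O_P(n^{\epsilon/2})$, and $\widehat\Sigma_{\mathbf X}$ and $s_y^2$ have nonsingular limits. Thus the recomputed forms $q'$ satisfy $q'\ge(1-u)q$ and $q\ge(1-u)q'$, uniformly in $l$ and $P$, with $u=O_P(n^{\epsilon/2-1})$. For a kernel sum $\sigma=\sum_je^{-q_{ij}}\ge1$, Hölder's inequality gives

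$$\sum_je^{-(1-u)q_{ij}}\le n^u\sigma^{1-u}\le n^u\sigma.$$

Each sum therefore changes by a factor in $[n^{-u},n^u]$. The resulting change in $\widehat S_\alpha$ is at most $n^{1-\alpha}(n^{3u}-1)=O_P(n^{\epsilon-\alpha})$. This proves (13).

Now apply Theorem 2, for large $n$, with $m=1$, $b=n^{-a}$, $\lambda=(\ln n)^{-2}$ and $\eta=n^{-\nu-2}$. Taking $\epsilon<\alpha-a$ in (13) shows that $\pi_n\to0$. Since $\eta^{C\lambda}\to1$, we have $V_k\le\eta$ with probability tending to one. By (2), $\max_i|\mathrm{SIF}_i|\le n^2V_k$. ∎

### A.7 Proof of Theorem 3

**(i)** Put $\ell_n=\ln(1/\eta_n)$. The hypothesis gives $\ell_n=o(\ln n)$ and $\ell_n\sqrt{m/n}\to\infty$, and $\ell_n\le m$ for large $n$. Accuracy gives $\Pr(B_k)\to1$. Hence Corollary 1 yields

$$\Pr\Big(\min_{d<k<p}V_k>2\eta_n\Big)\to1.$$

For $P\in\mathcal G_d$, we have $\|P-P_{\mathcal S}\|=\|(I-P)P_{\mathcal S}\|$. The triangle inequality therefore gives $\mathrm EV_d=O(n^{-\beta})=o(\eta_n)$. Both (7) and the consistency of $\widehat d$ follow.

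An average $\overline V_k$ over $n$ independent subsets has conditional mean $V_k$ and conditional variance at most $V_k/n$. On $\{V_k>2\eta_n\}$, Chebyshev's inequality gives $\Pr(\overline V_k\le\eta_n\mid D)\le2/(n\eta_n)\to0$. Since $\mathrm E\overline V_d=\mathrm EV_d$, the same conclusions hold for these averages.

**(ii)** Use the method of Appendix A.5 with $\eta=n^{-\nu-2}$. It is accurate by Corollary 2, and it remains to show that $\Pr(V_1\le n^{-2})\to0$. Writing coordinates as subscripts,

$$\|\widehat P_1-\widehat P_{1,J}\|\ge\frac{|\widehat v_1\widehat v_{J,2}-\widehat v_2\widehat v_{J,1}|}{\|\widehat{\mathbf v}\|\,\|\widehat{\mathbf v}_J\|}.$$

Both norms, and $\widehat v_{J,1}$, converge to $v_0$ in probability. Given $J$, the retained observations and all pairs $(Y_i,X_{i1})$, the variable $\widehat v_2$ is normal with variance $m/n^2\ge n^{-2}$. The other terms of the numerator are then fixed. Hence $\Pr(\|\widehat P_1-\widehat P_{1,J}\|\le2n^{-2})\to0$.

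On $\{V_1\le n^{-2}\}$, the last event has conditional probability at least $1/2$ given $D$. Thus $\Pr(V_1\le n^{-2})\to0$, and Corollary 2 gives (ii).

Finally, if $m(\ln n)^2/n$ does not tend to infinity, it is bounded along a subsequence. Along that subsequence the probability in (ii) is eventually bounded away from zero, so (7) fails. ∎
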